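\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\T}{\mathcal T}
\newcommand{\HH}{\mathcal H}
\newcommand{\Aut}{\mathcal A}
\newcommand{\Src}{\mathcal S}
\newcommand{\Der}{\mathcal D}
\newcommand{\K}{\mathcal K}
\newcommand{\M}{\mathcal M}
\newcommand{\op}[1]{\mathit{#1}}

\title{Reversible Entropy Coding for Tries\\ with Applications to Constant-Time Navigation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The XBWT stores a trie with $n$ nodes over an alphabet of size $\sigma$ in $n\HH_k+o(n)$ bits, where $\HH_k$ is the $k$-th order empirical entropy of the trie. It finds the parent of a node, or its child with a given label, in constant time, but it takes $\Theta(\sigma)$ time to find the $j$-th child. Carfagna and Tosoni asked whether this can be improved within the same space. We support all three operations, as well as degree, depth, subtree size and pre-order rank, in worst-case constant time and $n\HH_k+O(n(\log\log n)^2/\log n)$ bits, whenever $\sigma^{k+1}\le n^\alpha$ for a constant $\alpha<1$. Nodes are named by handles of $O(\log n)$ bits chosen by the data structure. On polynomial alphabets, such a result is impossible with the node names of the XBWT. Our main tool is an entropy code for trees that can be decoded both downwards and upwards. It does not sort the nodes by context, so the contexts may be replaced by the states of any deterministic automaton with at most $n^\alpha$ transitions. It also applies to labeled ordered trees and to strings. Within the same space, the trie remains an index: the nodes reached by a pattern $p$ can be counted in $O(|p|\log n)+\log^{O(1)}n$ time.
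\end{abstract}

\section{Introduction}

A \emph{trie}, or cardinal tree, is a rooted tree whose edges carry symbols from an ordered alphabet of size $\sigma$, so that the edges leaving a node have distinct labels and are sorted by them. Algorithms on tries are built from three moves. They descend to the child with a given label in order to search for a string, they descend to the $j$-th child in order to enumerate or sample strings, and they return to the parent. If $\mathcal C(n,\sigma)$ denotes the logarithm of the number of tries with $n$ nodes, then all three moves take constant time in $\mathcal C(n,\sigma)+o(n)+O(\log\log\sigma)$ bits~\cite{RRR,FRR}.

This space is far too large when the labels leaving a node can be predicted from its \emph{context}, the last $k$ labels on its path from the root. There are two known ways to exploit contexts. The first is the XBWT of Ferragina et al.~\cite{FLMM}, which sorts the nodes co-lexicographically so that equal contexts become adjacent. It was adapted to tries in~\cite{Bel,Hon,KS}. Carfagna and Tosoni~\cite{CT} defined a $k$-th order entropy $\HH_k$ that measures the labels and the shape of a trie together. They proved that the XBWT fits in $n\HH_k+o(n)$ bits for $\sigma\le n^\varepsilon$ and $k\le\max\{0,\alpha\log_\sigma n-2\}$, where $\alpha,\varepsilon<1$ are constants. Their representation finds the parent and the child with a given label in constant time. To find the $j$-th child, however, or even the first one, it tries every symbol of the alphabet. They left open how to do better in the same space~\cite[Section 6.1]{CT}.

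The second way is to cut the tree into small pieces and to compress each piece separately. This gives many operations in constant time, but the context of each piece has to be paid for. For labeled ordered trees, Ga\'nczorz~\cite{Gan} obtains constant time with a redundancy that contains the term $O(nk\log\sigma/\log_\sigma n)$. This term is as large as the uncompressed input when $k=\Theta(\log_\sigma n)$. The results for strings~\cite{FV} and binary trees~\cite{MNSW} likewise require $k=o(\log_\sigma n)$. Ga\'nczorz also handles longer contexts, by storing only some of them and decoding from the nearest stored one. The operations then take $O(\log n/\log\log n)$ time, and the redundancy is $O(n\log\log n/\log_\sigma n)$, which is not $o(n)$ on polynomial alphabets.

\paragraph{Our contribution.} We obtain the space of the first approach together with constant time for all three moves. If $\sigma^{k+1}\le n^\alpha$ for a constant $\alpha<1$, which covers the whole range of~\cite{CT}, then we store a trie $\T$ in
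\[
n\HH_k(\T)+O\!\left(\frac{n(\log\log n)^2}{\log n}\right)
\]
bits (Corollary~\ref{cor:Hk}). The three moves take worst-case constant time, and so do queries for the label, degree, rank among siblings, depth, subtree size and pre-order rank of a node. A node is named by a \emph{handle} of $O(\log n)$ bits, which is used like a pointer. The freedom to choose the names matters: with co-lexicographic ranks as names, constant time for the parent and the $j$-th child costs $\Omega(n\log n)$ redundant bits on polynomial alphabets (Proposition~\ref{prop:lower}).

The result extends beyond contexts. It holds when the outgoing labels are predicted from the state of an arbitrary deterministic automaton with at most $n^\alpha$ transitions (Theorem~\ref{thm:trie}). The resulting entropy can be $O(\log n)$ on tries with $n\HH_k=\Omega(n)$. For labeled ordered trees with $\sigma^{k+1}\le n^\alpha$, we get constant-time navigation by handles within the label entropy plus the degree entropy plus $o(n)$ bits (Theorem~\ref{thm:ordered}). This improves both the time and the redundancy of the long-context structure of~\cite{Gan} for our operations, although we do not support its lowest common ancestor and level ancestor queries. Finally, $O(n/\log n)$ further bits allow us to convert between handles and co-lexicographic ranks in polylogarithmic time (Theorem~\ref{thm:index}). So the structure still answers count queries, though more slowly than the XBWT, and it finds the $j$-th child in polylogarithmic time even with the node names of~\cite{CT}.

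The main difficulty is moving upwards. A handle can carry the context of its node, which suffices to decode the children. The context of the parent, however, contains one symbol that the handle has already forgotten, and storing that symbol would pay for every label twice. A simple case shows how to avoid this. Consider a walk in a digraph with all in-degrees and out-degrees equal to $D$. Let its $i$-th edge have index $f_i$ among the edges leaving its tail, and index $r_i$ among those entering its head. We store only
\[
z_i=(f_i+r_{i-1})\bmod D ,
\]
with $r_0=0$, and after $i$ steps the handle holds $i$, the current vertex and $r_i$. A step forwards computes $f_{i+1}=z_{i+1}-r_i$. A step backwards identifies the $i$-th edge from $r_i$, which gives $f_i$ and hence $r_{i-1}=z_i-f_i$.

Superimposing a forward and a backward code is the idea behind XOR-linked lists and Girod's bidirectional streams of prefix codewords~\cite{Gir}. We make it work for branching, state-dependent and non-uniform sources, with a loss of $o(1)$ bits per node. For this we keep the backward information in one integer, as in asymmetric numeral systems~\cite{Duda}. We also use tree covering~\cite{GRR,FM}, the unary part of the Elias--Fano code~\cite{Elias}, and a grouping of outcomes into nearly uniform classes, in the spirit of~\cite{VWY}. The integer fits in a handle because empirical counts are \emph{balanced}: a state is entered by no more edges than it has nodes.

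Section~\ref{sec:notation} fixes the notation. Section~\ref{sec:core} develops the code for a general source of trees, and Section~\ref{sec:tries} applies it to tries, ordered trees and strings. Section~\ref{sec:index} adds the index. Section~\ref{sec:lower} compares our bounds with known lower bounds, and Section~\ref{sec:concl} concludes.

\section{Notation}\label{sec:notation}

\paragraph{Model.} Logarithms are in base $2$, and $[m]=\{1,\dots,m\}$. We use the word RAM with words of $\Theta(\log n)$ bits and with multiplication and division. All look-up tables are counted in the space bounds, and $n$ is assumed to be sufficiently large. We write
\[
R(n)=n(\log\log n)^2/\log n .
\]

\paragraph{Tries and their entropy.} Let $\T$ be a trie with $n$ nodes over $\Sigma=[\sigma]$, with $\sigma\ge2$. The string of a node is the sequence of labels on its path from the root. The co-lexicographic order compares these strings from right to left. Let $\Aut$ be a deterministic automaton with state set $Q$, an initial state, and transition function $\delta:Q\times\Sigma\to Q$. The state of a node is the state reached on its string. Let $n_q$ be the number of nodes in state $q$, and let $n_{q,c}$ be the number of those with an outgoing edge labeled $c$. With the convention $0\log(x/0)=0$, we put
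\[
n\HH_\Aut(\T)=\sum_{q\in Q}\sum_{c\in\Sigma}\left(n_{q,c}\log\frac{n_q}{n_{q,c}}+(n_q-n_{q,c})\log\frac{n_q}{n_q-n_{q,c}}\right).
\]
The entropy $\HH_k$ of~\cite{CT} is the case in which $\Aut$ remembers the last $k$ symbols, or all of them if fewer have been read. This automaton has at most $2\sigma^k$ states. Moreover, $\HH_{k+1}\le\HH_k$~\cite[Section 4]{CT}.

\paragraph{Handles.} A representation assigns to every node one string of $O(\log n)$ bits, its \emph{handle}. Queries receive and return nodes as handles, and they keep no other state. The \emph{basic operations} on an edge-labeled ordered tree are the following: returning the root, $\op{parent}(u)$, the $j$-th child $\op{jchild}(u,j)$, the label entering $u$, and the degree, rank among siblings, depth, subtree size and pre-order rank $\op{pre}(u)$ of $u$. In a trie, $\op{child}(u,c)$ returns the child of $u$ labeled $c$, or reports that there is none.

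\paragraph{Tools.} An ordered tree with $m$ nodes, named in pre-order, can be stored in $O(m)$ bits with constant time for parent, $j$-th child, degree, rank among siblings and subtree size~\cite{NS}. For $m$ keys from a universe of size $n^2$, a \emph{monotone minimal perfect hash function} takes $O(m\log\log n+\log n)$ bits and returns the rank of any key in constant time~\cite{BBPV}. Its answer on other inputs is arbitrary. For every constant $c$, a bitvector of length $U$ with $m$ ones can be stored in $\log\binom Um+O(U/\log^cU)$ bits with constant-time rank and select~\cite{Pat}. We also need two simple lemmas.

\begin{lemma}\label{lem:sums}
Let $1\le g\le\log n$. A sequence of $O(n/g)$ non-negative integers with total at most $n\log^{O(1)}n$ can be stored in $O(n\log\log n/g)$ bits, so that any prefix sum, and the first prefix whose sum reaches a given value, can be found in constant time.
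\end{lemma}
\begin{proof}
Mark the non-zero terms in one bitvector, and mark their prefix sums in another of length $n\log^{O(1)}n$. Store both as in~\cite{Pat}, with $c$ large enough.
\end{proof}

\begin{lemma}[Packing]\label{lem:pack}
Let $0<\gamma\le1$, and let $j\ge1$ positive integers with sum $A\le n^{O(1)}$ be given. Disjoint intervals of these lengths can be placed in a range $[0,N)$, with $N\le(1+\gamma)A$, so that a table of $O(j/\gamma)$ words finds the interval containing a given integer in constant time.
\end{lemma}
\begin{proof}
Let $h=\lceil\gamma A/j\rceil$. Pad each interval to a multiple of $h$, which adds less than $\gamma A/j$, and place the intervals consecutively. Tabulate the owner of each of the $N/h=O(j/\gamma)$ blocks of length $h$.
\end{proof}

\section{Reversible coding of a tree source}\label{sec:core}

In this section we prove the coding theorem on which the other results rest. It concerns the following kind of random tree.

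\begin{definition}[Source]
A \emph{source} $\Src$ has a finite set of states, one of which is initial. Every state $q$ has its own sequence of $m_q\ge1$ \emph{cells}. Every cell $I$ has probabilities $a_I\in[0,1]$ and $b_I\in[0,1)$, a set $\Sigma_I$ of labels with a distribution $\varphi_I$, and a state $\delta(I,c)$ for each $c\in\Sigma_I$. The set $\Sigma_I$ may be empty if $a_I=b_I=0$. The size of the source is $|\Src|=\sum_I(1+|\Sigma_I|)$.
\end{definition}

The root is in the initial state. A node in state $q$ goes through the cells of $q$ in order. In cell $I$ it creates a first child with probability $a_I$, and after each child it creates another one with probability $b_I$. Each of these children independently draws a label $c$ from $\varphi_I$ and receives the state $\delta(I,c)$. If the cells produce $j_1,j_2,\dots$ children, then the \emph{token string} of the node is $1^{j_1}0\,1^{j_2}0\cdots$. We identify each token $1$ with the corresponding child.

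A \emph{derivation} $\Der$ is a finite outcome of this process, that is, a labeled ordered tree together with its token strings. We denote its probability by $\Pr(\Der)$. The expected number of children in state $q'$ of a node in state $q$ is
\[
M(q,q')=\sum_{I\text{ cell of }q}\ \frac{a_I}{1-b_I}\sum_{c:\,\delta(I,c)=q'}\varphi_I(c).
\]

\begin{theorem}\label{thm:core}
Let $\alpha<1$ be a constant, and let $\Lambda\le\log^{O(1)}n$ be a positive integer. Let $\Der$ be a derivation of positive probability with $n$ nodes, of which $n_q\ge1$ are in state $q$. Suppose that:
\begin{enumerate}
\item[(S1)] $|\Src|\le n^\alpha$, and all probabilities in $\Src$ are fractions with denominators at most $n^{O(1)}$;
\item[(S2)] $\sum_qn_qm_q\le\Lambda n$;
\item[(S3)] $b_I\le\Lambda a_I$ for every cell $I$;
\item[(S4)] $\sum_qn_qM(q,q')\le(1+2/\log n)\,n_{q'}$ for every state $q'$.
\end{enumerate}
Then $\Der$ can be stored in $\log(1/\Pr(\Der))+O(R(n))$ bits so that the basic operations take constant time on handles. In constant time we can also find the state of a node and the number of its children in its first $i$ cells, for any $i$. The structure can be built in polynomial time.
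\end{theorem}

Throughout the proof, $g=\lfloor\varepsilon\log n/\log\log n\rfloor$ and $\gamma=1/g$, for a small constant $\varepsilon>0$ fixed below. We cut $\Der$ into $O(n/g)$ fragments, so we can afford to waste $O(\log\log n)$ bits on each of them.

\subsection{Fragments and signatures}

Give size $1$ to each token $1$ and size $1/\Lambda$ to each token $0$. By (S2), the total size is at most $2n$. We choose some nodes as \emph{ports}, from the leaves upwards. The \emph{load} of a node is the size of its token string plus the loads of its children that are not ports. A node is a port if its load exceeds $g/2-1$, or if it is the root.

The \emph{body} of a token $1$ is just a mark if its node is a port. Otherwise, it is the token string of that node, with a label and a body attached to each of its tokens $1$. A token together with its body has size at most $g/2$. We cut the token string of every port greedily into maximal intervals of size at most $g$, bodies included. Such an interval, with its labels and bodies, is a \emph{fragment}. We call the interval itself the \emph{top string} of the fragment.

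All fragments of a port except the last have size greater than $g/2$, and the loads of the ports sum to at most $2n$. Hence there are $O(n/g)$ ports and fragments. A fragment has at most $g\Lambda$ tokens, and at most $g$ of them are ones. Every node other than the root is a token of exactly one fragment.

A \emph{start} is a pair $x$ consisting of a cell and a flag that tells whether this cell has already produced a child. The start at which a string of tokens begins determines the cell of each of its tokens. There are at most $2|\Src|$ starts. We write $q(x)$ for the state to which $x$ belongs, and $x_q$ for the start at the beginning of the token string of a node in state $q$.

A \emph{random body} in state $q$ is the port mark with probability $\gamma$. Otherwise, it is a token string generated by the source from $x_q$, with independent random labels and random bodies. A \emph{random fragment} with start $x$ and length $L$ consists of the next $L$ tokens generated from $x$, again with random labels and bodies. We discard an outcome if it is infinite or if the top string ends too early, without renormalising. For a fragment $F$, let $\Pr(F\mid x)$ be its probability when $L$ is the length of its top string.

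Multiplying these probabilities over the fragments of $\Der$, each with its actual start $x_F$, gives $\Pr(\Der)$ times a factor $\gamma$ for each port other than the root and a factor $1-\gamma$ for each node that is not a port. Therefore
\begin{equation}\label{eq:fragments}
\sum_F\log\frac1{\Pr(F\mid x_F)}\le\log\frac1{\Pr(\Der)}+O(R(n)).
\end{equation}

A fragment may contain $\Theta(g\log n)$ bits, so we cannot tabulate fragments. We tabulate a short summary, given which every label is an almost uniform choice. For an integer $m\ge1$, let $\langle m\rangle$ be the least integer $m'2^\ell\ge m$ with $m'\in[2g]$ and $\ell\ge0$. Then $m\le\langle m\rangle\le(1+\gamma)m$.

\begin{definition}[Signature]
The signature of the port mark is the mark itself. The signature of any other body, or of a fragment, is its token string with a triple $(s,t,D)$ attached to each token $1$, as follows. Suppose that the token lies in cell $I$ and has label $c$. Then $s$ is the signature of its body. For $c'\in\Sigma_I$, put
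\[
y(c')=\varphi_I(c')\cdot\Pr[\text{a random body in state }\delta(I,c')\text{ has signature }s].
\]
The \emph{class} of a label $c'$ with $y(c')>0$ is $\lfloor\log_{1+\gamma}(1/y(c'))\rfloor$, and $t$ is the class of $c$. The \emph{candidates} $C(I,s,t)$ are the labels of class $t$, and $D=\langle|C(I,s,t)|\rangle$.
\end{definition}

A signature contains neither labels nor states. We write $D_v$ for the third component of the triple of a token $v$, at any depth. Let $\Pr(\kappa\mid x)$ be the probability that a random fragment with start $x$, and with the length prescribed by $\kappa$, has signature $\kappa$.

Let $\K$ be the set of fragment signatures of size at most $g$ in which all classes are at most $\Lambda\log^4n$. A fragment of $\Der$ results from $O(g\Lambda)$ random choices, and by (S1) each has probability at least $n^{-O(1)}$. So its classes are $O(g^2\Lambda\log n)$, and its signature is in $\K$. A member of $\K$ is described by the nesting of at most $g$ ones, their port marks, the lengths of $O(g)$ runs of zeros, and at most $g$ pairs $(t,D)$. Each of these numbers has $\log^{O(1)}n$ possible values. Thus $|\K|\le2^{O(g\log\log n)}$, and we fix $\varepsilon$ so that
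\begin{equation}\label{eq:K}
|\K|\le n^{(1-\alpha)/2}.
\end{equation}

\begin{lemma}\label{lem:uniform}
Let $\kappa\in\K$ and $\Pr(\kappa\mid x)>0$.
\begin{enumerate}
\item Every fragment $F$ with start $x$ and signature $\kappa$ satisfies $\Pr(F\mid x)\le e^2\Pr(\kappa\mid x)/\prod_vD_v$, where $v$ ranges over all tokens $1$ of $\kappa$.
\item Let $v_1,\dots,v_d$ be a downward path of tokens of $\kappa$ that begins in the top string. Choose labels for them in this order, each among the candidates determined by $x$ and the earlier labels. A random fragment has signature $\kappa$ and these labels with probability at least $e^{-1}\Pr(\kappa\mid x)/\prod_{i\le d}D_{v_i}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Given a token string and its start, the pairs (label, body) of its tokens are independent. Prescribing the signature puts a separate condition on each pair, so they remain independent. For a token in cell $I$ with triple $(s,t,D)$, the condition is that the label lies in $C=C(I,s,t)$ and the body has signature $s$. The label is then distributed on $C$ in proportion to $y$. Given the label, the body is a random body conditioned on its signature, and we can repeat the argument inside it.

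Hence, conditioned on $\kappa$, the labels can be drawn from the top downwards, each from its candidates in proportion to $y$. The values of $y$ on $C$ differ by a factor of at most $1+\gamma$. So every candidate has probability between $1/((1+\gamma)D)$ and $(1+\gamma)^2/D$. Both claims follow from $(1+\gamma)^g\le e$.
\end{proof}

We treat the signature itself as one more choice. For each start $x$, sort $\K$ by decreasing $\Pr(\kappa\mid x)$, and let $\op{ind}_x(\kappa)\ge0$ be the number of signatures that precede $\kappa$. If $\Pr(\kappa\mid x)>0$, let $D_0(x,\kappa)$ be the least power of two that is at least
\[
\min\{g\Lambda/\Pr(\kappa\mid x),\ n^3\}.
\]
There are at most $g\Lambda$ possible lengths, so $\sum_{\kappa\in\K}\Pr(\kappa\mid x)\le g\Lambda$. Together with~\eqref{eq:K}, this gives $\op{ind}_x(\kappa)<D_0(x,\kappa)$.

\subsection{Trails}

Every handle will contain an integer, its \emph{trail}, that tells how its node was reached. A downward step removes the lowest digit of the trail, in base $D_v$, and hides it in the stored label. It then moves the quotient into an interval reserved for that step. We first reserve these intervals. They depend only on $\Src$ and on the numbers $n_q$.

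Put $E_q=n^2n_q$. We will always enter a fragment of a port in state $q$ with a trail in $[0,E_q)$. Fix $\kappa\in\K$. Its \emph{positions} are its tokens $1$ and an extra position $\top$, which stands for the port and is the parent of the tokens in the top string. For every position $v$ we define a set $X(\kappa,v)$ of starts and a \emph{capacity} $N(\kappa,v,x)$ for each of them. Capacities outside these sets are zero. At the top,
\[
X(\kappa,\top)=\{x:\Pr(\kappa\mid x)>0\},\qquad N(\kappa,\top,x)=\lceil E_{q(x)}/D_0(x,\kappa)\rceil .
\]
Now let $v$ be a token with triple $(s,t,D_v)$ and parent position $u$. A start $x\in X(\kappa,u)$ determines the cell $I$ of $v$. For each $c\in C(I,s,t)$, we call $(x,c)$ an \emph{arrival} at $v$, with \emph{target} $x_{\delta(I,c)}$ and \emph{length} $\lceil N(\kappa,u,x)/D_v\rceil$. We let $X(\kappa,v)$ be the set of targets. For each target $x'$, we pack its arrivals by Lemma~\ref{lem:pack}, and $N(\kappa,v,x')$ is the size of the resulting range.

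We note two facts. First, the part of $\kappa$ below $u$ has positive probability from every $x\in X(\kappa,u)$, because candidates have $y>0$. Hence $D_v=\langle|C(I,s,t)|\rangle$, and each $x$ gives at most $D_v$ arrivals at $v$. Second, for fixed $\kappa$ and $v$, the cell $I$ determines $x$ up to its flag. Hence there are at most $2|\Src|$ arrivals at $v$.

Finally, for each state $q$ we pack one \emph{exit interval} of length $N(\kappa,v,x_q)$ for every $\kappa\in\K$ and every port token $v$ of $\kappa$ with $x_q\in X(\kappa,v)$. Let $N^*(q)$ be the size of this range. The next lemma is the central step of the proof. It says that a trail leaves a fragment with only $O(\log\log n)$ more bits than we allow on entering the next one.

\begin{lemma}\label{lem:overflow}
For every state $q'$,
\[
\sum_{\kappa\in\K}\ \sum_{v\ne\top}N(\kappa,v,x_{q'})=O(g^3\Lambda^3)\,E_{q'} .
\]
In particular, $N^*(q')=O(g^3\Lambda^3)E_{q'}$, and all capacities are at most $n^{O(1)}$.
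\end{lemma}
\begin{proof}
We first separate the effect of rounding. Let $v$ be a position of depth $d$, where $\top$ has depth $0$, and let $v_1,\dots,v_d=v$ be the tokens on its path. Put
\[
A(\kappa,v,x')=\sum\frac{E_{q(x)}\Pr(\kappa\mid x)}{D_{v_1}\cdots D_{v_d}},
\]
where the sum is over all $x\in X(\kappa,\top)$ and all sequences of $d$ arrivals that lead from $x$ to $x'$ along this path. We claim that there are numbers $B(\kappa,v,x')\ge0$ with
\begin{equation}\label{eq:AB}
N(\kappa,v,x')\le(1+\gamma)^d\bigl(A(\kappa,v,x')+B(\kappa,v,x')\bigr),\qquad
\sum_{x'}B(\kappa,v,x')\le2(d+1)|\Src| .
\end{equation}
At the top we take $B=1$. Indeed, either $D_0\ge1/\Pr(\kappa\mid x)$, or $D_0\ge n^3\ge E_{q(x)}$ and the capacity is $1$. For a token $v$ with parent $u$, we let $B(\kappa,v,x')$ be the sum of $1+B(\kappa,u,x)/D_v$ over the arrivals $(x,c)$ with target $x'$. The first inequality then follows from Lemma~\ref{lem:pack}, and the second from the two facts noted above. By (S1) and~\eqref{eq:K}, all the terms $B$ together sum to $O(g^2|\K||\Src|)\le n^2\le E_{q'}$.

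It remains to bound the terms $A$. For a length $L\le g\Lambda$, define
\[
\nu_{L,d}(q')=\sum_xn_{q(x)}\cdot\mathbb E\bigl[\text{number of tokens $1$ of depth $d$ in state }q'\bigr],
\]
where the expectation is over a random fragment with start $x$ and length $L$, discarded outcomes included. By Lemma~\ref{lem:uniform}(2),
\[
A(\kappa,v,x_{q'})\le e\,n^2\sum_xn_{q(x)}\Pr[\text{the signature is $\kappa$ and $v$ is in state }q'\mid x].
\]
Different signatures of the same length are disjoint events. Therefore
\begin{equation}\label{eq:Anu}
\sum_{\kappa\in\K}\sum_{v\ne\top}A(\kappa,v,x_{q'})\le e\,n^2\sum_{L\le g\Lambda}\ \sum_{d\le g}\nu_{L,d}(q').
\end{equation}
A given cell $I$ can be reached within $L$ tokens from at most $2g\Lambda$ starts. From each of them, the expected number of children produced in $I$ is at most $\max\{a_I,b_I\}/(1-b_I)$. By (S3), this is at most $\Lambda a_I/(1-b_I)$. So
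\[
\nu_{L,1}(q')\le2g\Lambda^2\sum_qn_qM(q,q'),\qquad\text{and clearly}\qquad
\nu_{L,d+1}(q')\le\sum_q\nu_{L,d}(q)M(q,q').
\]
By (S4) and induction, $\nu_{L,d}(q')\le2g\Lambda^2(1+2/\log n)^dn_{q'}$. This is $O(g\Lambda^2)n_{q'}$ for $d\le g\le\log n$. Substituting into~\eqref{eq:Anu} and~\eqref{eq:AB} proves the lemma.
\end{proof}

\paragraph{Encoding.} We now assign trails and digits to the nodes of $\Der$, from the root downwards. The \emph{entry trail} of the root is $0$.
\begin{enumerate}
\item Let a port in state $q$ have entry trail $r<E_q$, and let $F$ be one of its fragments, with start $x$ and signature $\kappa$. With $D_0=D_0(x,\kappa)$, the digit of $F$ and the trail of its top position are
\[
z_F=(\op{ind}_x(\kappa)+r)\bmod D_0,\qquad r_\top=\lfloor r/D_0\rfloor<N(\kappa,\top,x).
\]
\item Let $v$ be a token of $F$ whose parent position $u$ has start $x$ and trail $r_u<N(\kappa,u,x)$. Let its label $c$ have index $i\in[0,D_v)$ among its candidates, and let the interval of the arrival $(x,c)$ begin at $o$. The start of $v$ is the target $x'$ of this arrival, and
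\[
z_v=(i+r_u)\bmod D_v,\qquad r_v=o+\lfloor r_u/D_v\rfloor<N(\kappa,v,x').
\]
\item Let $v$ be a port token in state $q$, whose exit interval begins at $o^*$. Write $o^*+r_v=h_vE_q+r$ with $0\le r<E_q$. The entry trail of $v$ is $r$. The quotient $h_v$ has $O(\log\log n)$ bits by Lemma~\ref{lem:overflow}.
\end{enumerate}
We will store the digits $z$ and the quotients $h$. We do not store the trails, the labels or the signatures of the individual fragments.

\subsection{The data structure}

\paragraph{Tables.} For every start $x$ we store $\op{ind}_x$ and its inverse. For every $\kappa\in\K$ and every token $v$ we store the arrivals, accessible by their start and the index of their label, together with their labels, targets and intervals. We store the exit intervals and all the tables of Lemma~\ref{lem:pack}. We also tabulate the queries used below that depend only on a signature and on $O(1)$ positions or counts within it. Altogether this takes $|\K||\Src|\log^{O(1)}n=o(n/\log n)$ bits.

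\paragraph{Records.} The record of a port $v$ is $h_v$. The record of a fragment $F$ begins with the flag of its start and with $\log D_0$, in fields of fixed width $O(\log\log n)$. Then come $z_F$, in $\log D_0$ bits, and the digits $z_v$. To store the latter, write $D_v=m_v2^{\ell_v}$ with $m_v\le2g$. We concatenate the lowest $\ell_v$ bits of all the $z_v$, and we combine their remaining parts into one mixed-radix integer below $\prod_vm_v$. This integer has $O(g\log g)=O(\log n)$ bits. The digits thus take at most $1+\sum_v\log D_v$ bits. Given the signature, any one of them can be read in constant time with tabulated offsets and divisors.

By Lemma~\ref{lem:uniform}(1), the length of the record of $F$ is at most
\[
\log\frac{2g\Lambda}{\Pr(\kappa\mid x_F)}+\sum_v\log D_v+O(\log\log n)\le\log\frac1{\Pr(F\mid x_F)}+O(\log\log n).
\]
By~\eqref{eq:fragments}, all the records together take $\log(1/\Pr(\Der))+O(R(n))$ bits.

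\paragraph{The macro tree.} Let $\M$ be the ordered tree whose nodes are the ports and the fragments. The children of a port are its fragments, and the children of a fragment are its port tokens, in pre-order. We store $\M$ as in~\cite{NS}, and we concatenate the records in its pre-order. By Lemma~\ref{lem:sums}, we store three sequences in the same order: the lengths of the records, the degrees in $\M$, and the numbers of tokens $1$ in the fragments.

We also list the children of all the nodes of $\M$, one parent after another in pre-order. The prefix sums of the degrees convert between nodes and positions in this list. In the order of this list we store two more sequences: the numbers of ones and of zeros in the top strings. Ports contribute $0$ to all token counts. The macro tree and the five sequences take $O(R(n))$ bits.

\begin{proof}[Proof of Theorem~\ref{thm:core}]
We have already bounded the space. The root has a special handle. The handle of any other node consists of the number in $\M$ of its fragment $F$, the signature $\kappa$ of $F$, its position $v$ in $\kappa$, its state, its trail $r_v$, its depth and its pre-order rank. By Lemma~\ref{lem:overflow} this takes $O(\log n)$ bits. We first show that each of the three encoding rules can be applied in both directions in constant time.

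\emph{Rule 2.} Going down, we know $x$ and $r_u$. Then $i=(z_v-r_u)\bmod D_v$ identifies the arrival, which gives the label, the state and $r_v$. Going up, we know the state of $v$ and $r_v$. The packing table gives the arrival whose interval contains $r_v$, and thus $x$, $c$, $i$ and $o$. Then
\[
r_u=D_v\,(r_v-o)+\bigl((z_v-i)\bmod D_v\bigr).
\]

\emph{Rule 1.} Going down into a given fragment $F$ of a port, we know the state and the entry trail $r$ of the port. The number of zeros in the top strings of its earlier fragments, together with the stored flag, gives $x$. We read $D_0$ and obtain $\kappa$ from $\op{ind}_x(\kappa)=(z_F-r)\bmod D_0$. Going up, we know $\kappa$, $x$ and $r_\top$, and $r=D_0r_\top+((z_F-\op{ind}_x(\kappa))\bmod D_0)$.

\emph{Rule 3.} Going down, we compute $r=(o^*+r_v)\bmod E_q$. The rank of $v$ among the port tokens of $\kappa$ identifies the port in $\M$. Going up, we read $h_v$ and look up $h_vE_q+r$ among the exit intervals of $q$. This gives the signature of the fragment containing the port, the position $v$ and the trail $r_v$. That fragment is the parent of the port in $\M$.

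We can therefore move to the parent, and read the label of a node, in constant time. If $u$ is not a port, its whole token string appears in the signature. Tables then give its degree, the position of its $j$-th token $1$, and the number of ones before its $i$-th zero. If $u$ is a port, its degree is a difference of prefix sums. A search in the prefix sums finds the fragment that contains its $j$-th one or its $i$-th zero. We decode the signature of that fragment by rules 3 and 1, and finish with a table. Rule 2 then gives the handle of the $j$-th child. The rank among siblings is a tabulated count, to which we add a difference of prefix sums if the parent is a port.

Next, take consecutive siblings within one fragment. Their subtrees consist of a tabulated number of tokens of this fragment, and of all the tokens $1$ in the subtrees in $\M$ of some consecutive ports. The latter subtrees form an interval in the pre-order of $\M$, so a difference of prefix sums counts their tokens. This gives the subtree size of a node $v$ other than the root. It also gives the total size of the subtrees of its left siblings: if the parent is a port, its earlier fragments contribute one more interval of $\M$. This total equals $\op{pre}(v)-\op{pre}(\op{parent}(v))-1$. Hence we can update the pre-order rank, as well as the depth, in either direction.

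Finally, the probabilities of all the signatures in $\K$ and of their parts can be computed by recursion on the signatures. Each is a sum of products of $O(g\Lambda)$ given fractions, so exact arithmetic takes polynomial time. The rest of the construction is direct.
\end{proof}

\section{Navigating a trie within its entropy}\label{sec:tries}

We now prove our main result. Two things remain to be done: the entropy of the trie must be expressed through a source with few cells, and a child must be found from its label.

\begin{theorem}\label{thm:trie}
Let $\alpha<1$ be a constant, let $\T$ be a trie with $n$ nodes, and let $\Aut$ be a deterministic automaton with $|Q|\sigma\le n^\alpha$. Then $\T$ can be stored in $n\HH_\Aut(\T)+O(R(n))$ bits so that the basic operations and $\op{child}(u,c)$ take worst-case constant time on handles. The structure can be built from $\T$ and $\Aut$ in expected polynomial time.
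\end{theorem}
\begin{proof}
Let $\theta=\lceil\log n\rceil^{-\beta}$, for a positive integer constant $\beta$ fixed at the end of the proof. Discard the states with $n_q=0$, and put $p_q(c)=n_{q,c}/n_q$.

\emph{The source.} For each state $q$ we divide $\Sigma$ into intervals, which will be its cells. A symbol with $p_q(c)>\theta^2$ forms a \emph{heavy} cell on its own. The other symbols are grouped greedily into maximal intervals of total probability at most $\theta^2$, the \emph{light} cells. Let $\mu_I=\sum_{c\in I}p_q(c)$. The labels of $I$ are its symbols with $p_q(c)>0$, and
\[
a_I=\mu_I,\qquad
b_I=\begin{cases}0&\text{if $I$ is heavy,}\\ \mu_I/\theta&\text{if $I$ is light,}\end{cases}
\qquad\varphi_I(c)=\frac{p_q(c)}{\mu_I},\qquad\delta(I,c)=\delta(q,c).
\]
Assigning every child to the cell that contains its label turns $\T$ into a derivation $\Der$.

Condition (S1) holds with a slightly larger $\alpha$. Any two consecutive cells have total probability greater than $\theta^2$, and $\sum_qn_q\sum_cp_q(c)=n-1$. So (S2) holds with $\Lambda=3/\theta^2$, and then (S3) holds as well. Since $b_I\le\theta$,
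\[
\sum_qn_qM(q,q')\le\frac1{1-\theta}\sum_{(q,c):\,\delta(q,c)=q'}n_{q,c}\le\frac{n_{q'}}{1-\theta},
\]
which gives (S4).

\emph{The space.} The number $2^{-n\HH_\Aut(\T)}$ is a product with one factor for each node $u$ and each cell $I$ of its state $q$. If $J\subseteq I$ is the set of labels in $I$ that leave $u$, this factor is
\[
w=\prod_{c\in J}p_q(c)\prod_{c\in I\setminus J}(1-p_q(c)).
\]
We compare it with the corresponding factor of $\Pr(\Der)$. For a heavy cell the two are equal. For a light cell with $J=\emptyset$, the factor of $\Pr(\Der)$ is
\[
1-\mu_I\ge e^{-\mu_I-\mu_I^2}\ge e^{-\theta^2\mu_I}\,w .
\]
For a light cell with $|J|=j\ge1$, it is
\[
\mu_I\Bigl(\frac{\mu_I}\theta\Bigr)^{j-1}\Bigl(1-\frac{\mu_I}\theta\Bigr)\prod_{c\in J}\frac{p_q(c)}{\mu_I}\ \ge\ \theta^{-(j-1)}(1-\theta)\,w .
\]
Call the pair $(u,I)$ \emph{crowded} if $j\ge2$, and let $Y$ be the sum of $j-1$ over the crowded pairs. The numbers $\mu_I$ sum to $n-1$ over all pairs, and fewer than $n$ pairs have $J\ne\emptyset$. Hence
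\begin{equation}\label{eq:saving}
\log\frac1{\Pr(\Der)}\le n\HH_\Aut(\T)-\beta Y\log\log n+O(n/\log n).
\end{equation}
We store $\Der$ by Theorem~\ref{thm:core}, which provides the basic operations. Note that crowded pairs save space in~\eqref{eq:saving}. We spend this saving on searching them.

\emph{Finding a labeled child.} We tabulate the cell of every pair $(q,c)$. For every crowded pair $(u,I)$ and every label $c\in I$ leaving $u$, we form the key $(\op{pre}(u)-1)\sigma+c\le n^2$. There are at most $2Y$ keys. A monotone minimal perfect hash function on them takes $O(Y\log\log n+\log n)$ bits, with a constant that does not depend on $\beta$. We fix $\beta$ so that the saving in~\eqref{eq:saving} pays for the first term.

To answer $\op{child}(u,c)$, we look up the cell of $c$ in the state of $u$. Theorem~\ref{thm:core} gives the range $j_1,\dots,j_2$ of the children of $u$ in this cell. If there is at most one, we check its label. Otherwise we read the label $c_1$ of child $j_1$. The keys of this cell are consecutive in the sorted order of all keys. So if the desired child exists, its rank among its siblings is $j_1$ plus the difference between the hash values of the keys of $(u,c)$ and $(u,c_1)$. We check that this number lies in $[j_1,j_2]$ and that the corresponding child has label $c$.
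\end{proof}

\begin{corollary}\label{cor:Hk}
Let $\alpha<1$ be a constant and $\sigma\le n^\alpha$. Every trie $\T$ has a representation that supports the basic operations and $\op{child}(u,c)$ in constant time on handles, and that takes at most $n\HH_k(\T)+O(R(n))$ bits simultaneously for all $k\ge0$ with $\sigma^{k+1}\le n^\alpha$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:trie}, with a slightly larger $\alpha$, to the automaton of the largest such $k$. The bound for smaller $k$ follows from $\HH_{k+1}\le\HH_k$.
\end{proof}

\begin{remark}
General automata can be much better than contexts. Take a path labeled $aa\cdots a$, and attach a leaf labeled $b$ to each of its nodes of even depth. For every $k=o(n)$, the context $a^k$ has $\Theta(n)$ nodes, and about half of them have a child labeled $b$. So $n\HH_k=\Omega(n)$. An automaton with three states, for even path nodes, odd path nodes and attached leaves, has $n\HH_\Aut=O(\log n)$.
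\end{remark}

\subsection{Labeled ordered trees and strings}

We now allow siblings to have equal labels, in any order. The label entropy of~\cite{FLMM}, in its form for edge labels, is $(n-1)\HH^{label}_k=\sum_v\log(1/P(c_v\mid w_v))$. Here $v$ ranges over the nodes other than the root, $c_v$ is the label entering $v$, $w_v$ is the context of its parent, and $P$ denotes empirical frequency. The degree entropy of~\cite{JSS} is $n\HH^{deg}=\sum_u\log(1/P(\deg u))$, where $u$ ranges over all nodes.

\begin{theorem}\label{thm:ordered}
Let $\alpha<1$ be a constant and $\sigma^{k+1}\le n^\alpha$. An edge-labeled ordered tree with $n$ nodes can be stored in $(n-1)\HH^{label}_k+n\HH^{deg}+O(R(n))$ bits so that the basic operations take constant time on handles.
\end{theorem}
\begin{proof}
Let $\Delta=\lceil\log n\rceil^2$ and $d(u)=\min\{\deg u,\Delta+1\}$. The state of a node $u$ is the pair formed by its context and $d(u)$. In the source, the label of a node $v$ is the pair $(c_v,d(v))$. Together with the state of the parent, it determines the state of $v$. All the cells of a state $q$ use the empirical distribution of these pairs among the children of the nodes in state $q$.

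A state with $d=0$ has one cell, with $a_I=b_I=0$. A state with $1\le d\le\Delta$ has $d$ cells, each with $a_I=1$ and $b_I=0$. A state with $d=\Delta+1$ has one cell, with $a_I=1$ and $b_I=1-n_q/n'_q$, where $n'_q$ is the total number of children of its nodes. The source has size $\sigma^{k+1}\log^{O(1)}n$, so (S1) holds with a slightly larger $\alpha$. Conditions (S2) and (S3) hold with $\Lambda=2$. Moreover, $n_qM(q,q')$ is exactly the number of edges from state $q$ to state $q'$, so (S4) holds.

The token strings have probability $1$, except in the states with $d=\Delta+1$. In such a state they cost at most $n_q\log(en'_q/n_q)$ bits. There are at most $n/\Delta$ nodes in these states, so the total is $O(n/\log n)$. By Gibbs' inequality, the cost of the labels does not decrease if we replace their empirical distribution in each state by $P(c\mid w)P(d)$. So this cost is at most $(n-1)\HH_k^{label}+n\HH^{deg}$. Theorem~\ref{thm:core} completes the proof.
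\end{proof}

A path has $n\HH^{deg}=O(\log n)$. Thus, if $\sigma^{k+1}\le n^\alpha$, a string $S$ of length $n$ can be stored within its usual empirical entropy $n\HH_k(S)$ plus $o(n)$ bits, so that a cursor of $O(\log n)$ bits reads it in either direction in worst-case constant time per symbol.

\section{Indexing the trie}\label{sec:index}

The XBWT also answers $\op{count}(\T,p)$, the number of nodes whose string ends with the pattern $p$. In this section we recover this query from navigation alone. We use difference covers~\cite{KSB}, which were applied to trees in~\cite{BGGLW}, and the function inversion method of Hellman~\cite{Hel} and of Fiat and Naor~\cite{FN}, which was applied to text indexing in~\cite{CGK}.

\begin{theorem}\label{thm:index}
With $O(n/\log n)$ additional bits, the representation of Theorem~\ref{thm:trie} converts between handles, pre-order ranks and co-lexicographic ranks in $\log^{O(1)}n$ time, and it answers $\op{count}(\T,p)$ in $O(|p|\log n)+\log^{O(1)}n$ time. All these bounds hold in the worst case.
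\end{theorem}

Let $\tau=\lceil\log n\rceil^4$. We include a proof of the form of function inversion that we need.

\begin{lemma}\label{lem:invert}
Let $f:[n]\to[n]$ be computable in $\log^{O(1)}n$ time, and let every value have at most $\tau$ preimages. With $O(n/\log n)$ bits we can list the preimages of any value in $\log^{O(1)}n$ time.
\end{lemma}
\begin{proof}
Take a prime $P\in[n,2n]$, extend $f$ by the identity to $[P]$, and identify $[P]$ with the field of $P$ elements. Let $\ell=\lceil\log n\rceil^3$ and $h=\lfloor P/(8\tau\ell^2)\rfloor$. A \emph{table} is built from a random polynomial $\psi$ of degree less than $2\ell$ and from $h$ chains $u_1,\dots,u_\ell$. The first elements of the chains are independent and uniform, and $u_{i+1}=\psi(f(u_i))$. A chain is \emph{clean} if its $\ell$ values $f(u_i)$ are distinct and occur in no other chain of the table. We store $\psi$ and the sorted pairs $(f(u_\ell),u_1)$ of the clean chains.

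Fix an element $u$, a chain and an index $i$. The values of $\psi$ are $2\ell$-wise independent. So the chain equals any given sequence with distinct $f$-values with probability $P^{-\ell}$. Likewise, two chains equal any two given sequences with $2\ell$ distinct $f$-values with probability $P^{-2\ell}$. It follows that the chain has distinct values and $u_i=u$ with probability at least $(1-\ell^2\tau/P)/P$. Given any such outcome, another given chain avoids its values with probability at least $1-2\ell^2\tau/P$. By a union bound over the other chains, the chain is clean and has $u_i=u$ with probability at least $1/(2P)$.

These $h\ell$ events are disjoint, so $u$ lies on a clean chain with probability at least $1/(32\tau\ell)$. With $\lceil64\tau\ell\ln P\rceil$ independent tables, every element lies on a clean chain with probability at least $1-1/P$. We fix such tables. They take $O(n\log n/\ell)$ words, which is $O(n/\log n)$ bits.

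Given a value $b$, in each table we apply $b\mapsto f(\psi(b))$ up to $\ell-1$ times. Whenever the current value, including the initial one, is the last value of a stored chain, we regenerate that chain. We report those of its elements that are preimages of the given value, and remove duplicates. Every preimage is found in a table where it lies on a clean chain.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:index}]
Each move of a depth-first tour of $\T$ takes constant time. Every $\tau$ moves, we store the current handle, the direction of the tour and the number of nodes seen so far. A binary search followed by at most $\tau$ moves turns a pre-order rank into a handle.

Next we show how to compare two nodes. Let $Z$ consist of the residues modulo $\tau$ that are smaller than $\sqrt\tau$ or divisible by $\sqrt\tau$. Every residue is a difference of two elements of $Z$, and the same holds for every cyclic shift of $Z$. For some shift, at most $2n/\sqrt\tau$ nodes have their depth, modulo $\tau$, in the shifted set. We mark these nodes and store their co-lexicographic ranks in an array sorted by pre-order rank. This takes $O(n/\log n)$ bits. To compare two distinct nodes, we climb from both until their labels differ, one of them is the root, or both are marked. This happens within $\tau$ steps, and in each case the order is determined.

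Cut the co-lexicographic order into blocks of $\tau$ nodes, and store the first handle of each block. Let $f(i)$ be the block of the node with pre-order rank $i$. A binary search computes $f$ in polylogarithmic time. By Lemma~\ref{lem:invert} we can list the nodes of any block, and then we can sort them. This converts between handles and co-lexicographic ranks in both directions.

The nodes whose string ends with $p$ form an interval in the co-lexicographic order. By climbing at most $|p|$ steps from a node, we decide whether it lies before, inside or after this interval. Two binary searches on the ranks find the ends of the interval.
\end{proof}

\section{Comparison with the known lower bounds}\label{sec:lower}

One may wonder whether Corollary~\ref{cor:Hk} could be achieved with the node names of the XBWT, or with much less redundancy. Two known cell-probe lower bounds, for words of $\Theta(\log m)$ bits, rule out both. Golynski~\cite{Gol} proved that evaluating a permutation of $[m]$ and its inverse with $O(1)$ probes requires $\log m!+\Omega(m\log m)$ bits. P\u{a}tra\c{s}cu and Viola~\cite{PV} proved that answering rank queries on $m$ bits with $O(1)$ probes requires $m+m/\log^{O(1)}m$ bits.

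\begin{proposition}\label{prop:lower}
Fix an integer $d\ge3$, and consider tries over alphabets of size $\Theta(n^{1/d})$. In the worst case over such tries:
\begin{enumerate}
\item supporting $\op{parent}$ and $\op{jchild}$ in constant time on co-lexicographic ranks requires $n\HH_1(\T)+\Omega(n\log n)$ bits;
\item supporting the basic operations in constant time, with any handles, requires $n\HH_1(\T)+n/\log^{O(1)}n$ bits.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\Sigma$ consist of $2d$ consecutive groups of $s$ symbols, and let the edges that enter depth $i$ use the $i$-th group. The co-lexicographic order then sorts the nodes first by depth. Start from the complete $s$-ary trie of height $d$, which has $m=s^d$ leaves. Its nodes of depth less than $d$ contribute nothing to $\HH_1$. In both constructions below, $n=\Theta(m)$.

(1) Given a permutation $\pi$ of $[m]$, attach a path of $d$ edges to the $i$-th leaf in co-lexicographic order. Let this path spell $\pi(i)-1$ in base $s$, least significant digit first. Its end is the $\pi(i)$-th node of depth $2d$ in co-lexicographic order. So $d$ calls to $\op{jchild}$ evaluate $\pi$, and $d$ calls to $\op{parent}$ evaluate $\pi^{-1}$. A context with $n_q$ nodes, each having one child labeled from a common group of $s$ symbols, contributes at most $n_q(\log s+\log e)$ to the entropy. Hence $n\HH_1\le dm(\log s+\log e)=\log m!+O(m)$, and Golynski's bound applies.

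(2) Given a bitvector $B$ of length $m$, attach one child with a fixed label to the $i$-th leaf in pre-order whenever $B[i]=1$. Then $n\HH_1\le m$. We reach the $i$-th node of depth $d$ from the root with $d$ calls to $\op{jchild}$. Its pre-order rank is a fixed function of $i$ plus the number of ones before position $i$ in $B$. The bound of P\u{a}tra\c{s}cu and Viola applies.
\end{proof}

Since $d\ge3$, these alphabets lie in the range of Corollary~\ref{cor:Hk} with $k=1$. For them, our redundancy is therefore optimal up to a polylogarithmic factor.

\section{Conclusions}\label{sec:concl}

We have shown that a trie can be navigated in constant time, in both directions and by position as well as by label, within $n\HH_k+o(n)$ bits, whenever $\sigma^{k+1}\le n^\alpha$ for a constant $\alpha<1$. This answers the question of~\cite{CT} with constant time when nodes are named by handles. With co-lexicographic ranks, our structure takes polylogarithmic time for each move, and constant time for all moves is impossible on polynomial alphabets. The construction does not sort the nodes by context and needs only that the empirical counts are balanced. For this reason it extends to automata with at most $n^\alpha$ transitions, to labeled ordered trees and to strings.

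Three questions remain. The first is whether the redundancy can be lowered to $n/\log^cn$ for every constant $c$. The second is whether the structure can be built in linear time. The third is whether count queries can be made as fast as in the XBWT while keeping constant-time navigation.

\end{document}
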